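# Irreducible Characteristic Kernels on Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is characteristic if it embeds probability measures injectively in its reproducing kernel Hilbert space (RKHS). On Abelian and compact groups, a shift-invariant kernel needs essentially every frequency to do this. We ask when one vector in one irreducible representation is enough. For a countable group with more than three elements, this happens if and only if every non-trivial conjugacy class is infinite. More generally, suppose that the regular representation of a second countable locally compact group generates a factor of type II. Then such kernels approximate every integrable real shift-invariant kernel uniformly, and can be taken real-valued, $c_0$-universal, and in $L^p$ for all $p>2$. The exponent is sharp. Examples include free groups, the infinite symmetric group, and a connected solvable Lie group.

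## 1 Introduction

Characteristic kernels allow probability distributions to be compared through their means in an RKHS. For shift-invariant kernels, the known criteria are spectral. A continuous real kernel of this type on $\mathbb{R}^n$ is characteristic exactly when its Bochner measure has full support [18]. Fukumizu, Sriperumbudur, Gretton and Schölkopf [7] extended this to locally compact Abelian groups. On compact groups, they showed that it suffices for the Fourier transform to be strictly positive definite at every non-trivial irreducible representation. Later work treats other compact spaces [19] and symmetric spaces [16].

As noted in [7], the single Fourier kernels are the extreme elements of the cone of positive definite functions on $\mathbb{R}^n$. They are very far from characteristic, since each records only one number about a distribution. This suggests a question: *on which groups can an extreme kernel be characteristic?* We call extreme kernels *irreducible*, because their RKHS has no proper nonzero closed shift-invariant subspace. If such a kernel is characteristic, the shifts of any one nonzero function in its RKHS distinguish all distributions.

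We answer the question completely for countable groups. Apart from the groups of order at most three, an irreducible characteristic kernel exists precisely on the ICC groups, those whose conjugacy classes other than $\{e\}$ are infinite. Existence follows from a theorem on locally compact groups, which shows that these kernels are generic among almost square-integrable ones.

The closest earlier results belong to representation theory. The reduced $C^*$-algebra of a countable ICC group has a faithful irreducible representation $\pi$ (see [1]), so that $\pi(\mu)\ne0$ for every nonzero finite measure $\mu$. We need a *single vector* $\xi$ with $\pi(\mu)\xi\neq0$ for all such $\mu$. By Kadison's transitivity theorem, no vector does this for the whole $C^*$-algebra. Glimm's density theorem for pure states [4, Section 11.2] gives pointwise approximation by irreducible kernels, but controls neither decay nor the characteristic property. Positive definite functions that vanish at infinity without being coefficients of the regular representation were constructed in [5], with no irreducibility requirement. Irreducible representations with coefficients in $\ell^p$ for all $p>2$ are known for free groups [6], lattices in simple Lie groups [2], and hyperbolic groups [8]. To our knowledge, even this consequence of our theorem is new for general ICC groups.

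Section 2 fixes notation and gives an explicit example. Section 3 gives two obstructions. In Section 4 we prove the existence theorem for locally compact groups, and a converse to its density statement. Section 5 contains the classification of countable groups.

## 2 Preliminaries: Characteristic kernels and irreducible kernels

Throughout, $G$ is a second countable locally compact group with identity $e$ and left Haar measure $dx$. We write $M(G)$ for the convolution algebra of finite *real* signed measures. Let $\mathcal P$ be the convex set of continuous positive definite functions $\phi:G\to\mathbb C$ with $\phi(e)=1$, and $\mathcal P_{\mathbb R}$ the subset of real-valued ones. We apply the same adjectives to $\phi$ and to its kernel $k(x,y)=\phi(y^{-1}x)$.

Each $\phi\in\mathcal P$ has the form $\phi(x)=\langle\pi(x)\xi,\xi\rangle$, where $(\pi,H)$ is a unitary representation with cyclic unit vector $\xi$. The RKHS $\mathcal H$ consists of the functions $\langle\pi(\cdot)\xi,\eta\rangle$, $\eta\in H$. For $\mu\in M(G)$,

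$$\Big\|\int k(\cdot,y)\,d\mu(y)\Big\|_{\mathcal H}^2=\iint\phi(y^{-1}x)\,d\mu(x)d\mu(y)=\|\pi(\mu)\xi\|^2. \tag{1}$$

Thus $\phi$ is *characteristic* if and only if $\pi(\mu)\xi\neq0$ for every nonzero $\mu$ with $\mu(G)=0$. A function $\phi\in\mathcal P_{\mathbb R}\cap C_0(G)$ is *$c_0$-universal* if the functions $k(\cdot,y)$ span a dense subspace of $C_0(G,\mathbb R)$. By the Hahn–Banach theorem, this means that Eq. (1) is positive for every nonzero $\mu$ [17]. Such kernels are therefore characteristic.

Write $\chi\preceq\phi$ if both $\chi$ and $\phi-\chi$ are continuous and positive definite. If $\phi=\langle\pi(\cdot)\xi,\xi\rangle$, with $\xi$ not necessarily cyclic, these $\chi$ are exactly the functions

$$\chi(x)=\langle\pi(x)T\xi,\xi\rangle,\qquad 0\le T\le 1,\quad T\text{ commuting with }\pi \tag{2}$$

[4, Section 2.5]. We call $\phi$ *irreducible* if it is an extreme point of $\mathcal P$. Equivalently, every $\chi\preceq\phi$ equals $\chi(e)\phi$, or again, the cyclic representation of $\phi$ is irreducible.

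**Lemma 1.** *Let $\phi$ be irreducible and characteristic, and let $0\ne f\in\mathcal H$. If two probabilities satisfy $E_{X\sim P}[f(gX)]=E_{X\sim Q}[f(gX)]$ for all $g\in G$, then $P=Q$.*

*Proof.* Write $f=\langle\pi(\cdot)\xi,\eta\rangle$. The vector $\pi(P-Q)\xi$ is orthogonal to $\pi(G)\eta$, whose span is dense. Hence it is zero. $\square$

**Example 1.** Let $G$ be the free group on infinitely many generators $a_1,a_2,\dots$, with word length $|x|$. For $0<\alpha<1$, the function $\phi(x)=\alpha^{|x|}$ is positive definite [9]. It gives the Laplacian kernel $\alpha^{d(x,y)}$ of the Cayley tree.

This kernel is known to be irreducible [15]. Indeed, $\phi(y^{-1}a_nx)=\alpha\phi(x)\phi(y)$ for large $n$, so $\pi(a_n)$ converges weakly to $\alpha$ times the projection onto the cyclic vector.

It is also characteristic. Suppose that $m(x)=\sum_y\mu(y)\alpha^{d(x,y)}$ vanishes identically. Deleting an edge $xx'$ splits the tree into two parts. Let $A_{x'}$ be the contribution to $m(x)$ from the part containing $x$, and $B_{x'}$ the contribution to $m(x')$ from the other part. Then $A_{x'}+\alpha B_{x'}=\alpha A_{x'}+B_{x'}=0$, so $B_{x'}=0$. Hence $\mu(x)=m(x)-\alpha\sum_{x'}B_{x'}=0$.

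## 3 Groups without irreducible characteristic kernels

The first obstruction also applies to the weaker requirement of being extreme among real kernels.

**Theorem 2.** *Suppose $G$ has more than three elements, and some extreme point of $\mathcal P$ or of $\mathcal P_{\mathbb R}$ is characteristic. Then the center of $M(G)$ is $\mathbb R\delta_e$.*

*Proof.* Let $(\pi,H,\xi)$ be the associated cyclic representation, taken on a real Hilbert space in the second case. In both cases $\pi$ is irreducible, and self-adjoint operators commuting with it are scalar.

If the center is larger than $\mathbb R\delta_e$, it contains some $z\neq0$ with $z(G)=0$. Then $\pi(z)\ne0$, so $\pi(z^**z)=cI$ with $c>0$. The measure $\nu=\delta_e-c^{-1}z^**z$ has total mass one, and $\pi(\nu)=0$. For every $g$, the measure $\delta_g*\nu-\nu$ has mass zero and is annihilated by $\pi$, so it vanishes. Thus $|\nu|$ is a finite Haar measure, and $G$ is compact.

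Now $H$ (or its complexification, in the real case) contains a complex irreducible representation $V$ of finite dimension $d$. By irreducibility, $H$ equals $V$ (or the set of real parts of its vectors). Hence $V$ is non-trivial and $\dim_{\mathbb R}H\le2d$. The measures of mass zero embed in $H$, so $G$ is finite and

$$d^2\le|G|-1\le2d.$$

This gives $|G|\le5$. Then $G$ is Abelian, $d=1$, and $|G|\le3$, a contradiction. $\square$

Uniform measures on finite conjugacy classes and on compact normal subgroups are central. Theorem 2 therefore excludes all Abelian and all compact groups with more than three elements.

The second obstruction covers the familiar connected matrix groups. Recall that $G$ is of *type I* if $\pi(C^*(G))$ contains the compact operators for every irreducible $\pi$. Poguntke [12] proved that if $G$ is a connected Lie group and an irreducible $\pi$ has this property, then $\pi(L^1(G))$ contains a nonzero operator of finite rank.

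**Theorem 3.** *A non-trivial connected Lie group of type I has no irreducible characteristic kernel.*

*Proof.* Suppose $(\pi,H,\xi)$ gives one. By Theorem 2, $G$ is not compact. Take a complex $f\in L^1(G)$ with $\pi(f)$ nonzero and of finite rank.

There is a nonzero *real* $u\in L^1(G)$ with $\pi(u)$ of finite rank. If $f*h*\bar f\ne0$ for some $h\in L^1(G)$, take its real or imaginary part, noting that its conjugate also has $f$ as a factor. Otherwise $\pi(\bar f)=0$ by irreducibility, and we take $u=f+\bar f$.

The map $\mu\mapsto\pi(\mu)\xi$ on $M(G)$ has a null space of dimension at most one, and it sends each $u*\delta_g$ into the range of $\pi(u)$. These translates therefore span a finite-dimensional space. Since $G$ is not compact, infinitely many of them carry at least two thirds of their total variation on pairwise disjoint sets. They form an infinite bounded set with mutual distances at least $\|u\|_1/3$, which is impossible. $\square$

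## 4 Irreducible characteristic kernels on locally compact groups

Let $\lambda$ be the left regular representation, and $L(G)$ the von Neumann algebra it generates. This algebra is a *factor* if its center is scalar. A factor is of *type II* if it has a faithful normal semifinite trace and no minimal projections, and of type II$_1$ if the trace is moreover finite. For the standard theory, see [20].

We combine a random construction with Baire's theorem, a strategy familiar from the study of singular measures on the circle (see [10]).

### 4.1 Paving by real projections

Let $\mathcal M$ be a II$_1$ factor with normalized trace $\tau$, and put $\|x\|_\tau=\tau(x^*x)^{1/2}$. Suppose it has a conjugation $x\mapsto\bar x$, that is, a conjugate-linear $*$-automorphism of order two. We call $x$ *real* if $\bar x=x$. Uniqueness of the trace gives $\tau(\bar x)=\overline{\tau(x)}$. We need two basic facts.

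* (R1) Real projections of equal trace are connected by a real partial isometry.
* (R2) A real projection $p$ has real subprojections of every trace in $[0,\tau(p)]$.

For nonzero real projections $p,q$, the space $p\mathcal Mq$ is nonzero and is spanned by its real elements. These have real polar decompositions, so exhaustion gives (R1). If $p$ were a minimal real projection, all real self-adjoint elements of $p\mathcal Mp$ would be scalar. The real elements would then form a normed division algebra, which is finite-dimensional by the Gelfand–Mazur theorem. This is impossible in type II, so a maximal chain of real subprojections gives (R2).

The next lemma is a real, one-element version of Popa's $L^2$-paving [13, 14]. We give a direct proof.

**Lemma 4.** *Let $y\in\mathcal M$ be real with $\tau(y)=0$, and let $\delta,\kappa>0$. There are finitely many real projections $p_i$ with $\sum_ip_i=1$, $\tau(p_i)\le\kappa$, and $\|\sum_ip_iyp_i\|_\tau\le\delta$.*

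*Proof.* The map $x\mapsto\sum p_ixp_i$ is an orthogonal projection for $\|\cdot\|_\tau$, and its range shrinks when the partition is refined. By (R2), we may therefore ignore $\kappa$. Write $y=a+b$, with $a$ self-adjoint and $b$ skew-adjoint. Both are real, and $\tau(a)=0$.

By the spectral theorem and (R2), for a large power $n$ of two there is $a'=\sum_{i=1}^nc_ie_{ii}$ with $\|a-a'\|_\tau\le\delta/2$. Here $c_i\in\mathbb R$, and the $e_{ii}$ are real projections of trace $1/n$ with sum $1$. Subtracting $\tau(a')$ does not increase the error, so we assume $\sum c_i=0$. By (R1), the $e_{ii}$ extend to real matrix units $e_{ij}$. With a Hadamard matrix $(\sigma_{il})$, put

$$q_l=\frac1n\sum_{i,j}\sigma_{il}\sigma_{jl}e_{ij}\qquad(l=1,\dots,n).$$

These real projections have sum $1$, and $q_la'q_l=n^{-1}(\sum c_i)q_l=0$. Hence $\|\sum q_laq_l\|_\tau\le\delta/2$.

Fix $l$, and let $x=\sqrt{-1}\,q_lbq_l$. It is self-adjoint, and $\bar x=-x$. Divide $(0,\|x\|]$ into finitely many intervals of length at most $\delta/2$, with spectral projections $R_m$ and chosen points $\gamma_m$. The spectral projections of the reflected intervals are $\bar R_m$. Thus $x'=\sum\gamma_m(R_m-\bar R_m)$ satisfies $\|x-x'\|\le\delta/2$.

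Split $R_m=R_m'+R_m''$ into projections of equal trace, and take a partial isometry $v_m$ from $R_m'$ to $\overline{R_m''}$. Then

$$s=\sum_m(v_m+v_m^*+\bar v_m+\bar v_m^*)+q_l-\sum_m(R_m+\bar R_m)$$

is real and self-adjoint, with $s^2=q_l$ and $sR_ms=\bar R_m$. In particular, $sx's=-x'$. The real projections $q_l^\pm=(q_l\pm s)/2$ therefore satisfy

$$\|q_l^+bq_l^++q_l^-bq_l^-\|=\tfrac12\|x+sxs\|\le\delta/2.$$

The partition $\{q_l^\pm\}$ has the required property. $\square$

### 4.2 A complete space of kernels

A *gauge* is a continuous, nondecreasing, concave function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. On the real $u\in C_0(G)$ with $\int|u|^2w(|u|)\,dx<\infty$, define

$$d_w(u,v)=\|u-v\|_\infty+\Big(\int_G|u-v|^2\,w(|u-v|)\,dx\Big)^{1/3}.$$

The function $(s^2w(s))^{1/3}$ is nondecreasing and subadditive, since $w(s)/s$ is nonincreasing. Minkowski's inequality shows that $d_w$ is a metric, and Fatou's lemma shows that it is complete. Moreover,

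$$\int|u|^2w(|u|)\,dx\le\|u\|_2^2\;w(\|u\|_\infty). \tag{3}$$

Thus a uniformly convergent sequence that is bounded in $L^2$ converges in $d_w$.

Let $\lambda$ act on the first factor of $K=L^2(G)\otimes\ell^2$, and let $\mathcal N$ be its commutant there. Let $\mathcal D$ be the set of functions $\phi_\xi=\langle\lambda(\cdot)\xi,\xi\rangle$, where $\xi\in K$ is a real unit vector such that, for some $C$,

$$\int_G|\langle\lambda(x)\xi,\eta\rangle|^2dx\le C^2\|\eta\|^2\qquad(\eta\in K). \tag{4}$$

Eq. (4) is preserved when a contraction in $\mathcal N$ is applied to $\xi$. We have $\mathcal D\subset\mathcal P_{\mathbb R}\cap C_0(G)\cap L^2(G)$, and $\mathcal D$ is convex because $K\oplus K\cong K$. **Let $X_w$ be the $d_w$-closure of $\mathcal D$.** It is a complete metric space contained in $\mathcal P_{\mathbb R}\cap C_0(G)$.

Every integrable $\phi\in\mathcal P_{\mathbb R}$ belongs to $\mathcal D$. Indeed, Godement's theorem [4, Theorem 13.8.6] says that a square-integrable continuous positive definite function has the form $\langle\lambda(\cdot)\zeta,\zeta\rangle$ with $\zeta\in L^2(G)$. Take $\xi=(\operatorname{Re}\zeta,\operatorname{Im}\zeta,0,\dots)$. Schur's test gives $\|\lambda(f)\xi\|^2\le\|\phi\|_1\|f\|_2^2$ for $f\in C_c(G)$, and Eq. (4) follows by duality.

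We will use one particular compactly supported member of $\mathcal D$. Take non-negative $\xi_n\in C_c(G)$ with $\|\xi_n\|_2=1$ and supports shrinking to $e$. Put $\xi_*=(2^{-n/2}\xi_n)_{n\ge1}$ and $\phi_*=\phi_{\xi_*}$. Then

$$A\in L(G),\quad A\xi_*=0\quad\Longrightarrow\quad A=0. \tag{5}$$

To see this, note that $A$ commutes with right convolutions. For $b\in C_c(G)$, it therefore annihilates $\xi_n*b/\|\xi_n\|_1$, which tends to $b$.

**Lemma 5.** *The $c_0$-universal kernels form a dense $G_\delta$ subset of $X_w$.*

*Proof.* Let $(u_m)$ be dense in $C_0(G,\mathbb R)$. The condition that some linear combination of left shifts of $\phi$ has uniform distance less than $1/n$ from $u_m$ is open. Universality is the intersection of these conditions.

For $\phi\in\mathcal D$ and $0<t<1$, the function $(1-t)\phi+t\phi_*$ is $c_0$-universal by Eqs. (1) and (5), since $\lambda$ is injective on $M(G)$. It tends to $\phi$ as $t\to0$, by Eq. (3). $\square$

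Fix a countable set $\mathcal F\subset C_c(G,\mathbb R)$ that is dense in $L^1(G,\mathbb R)$. Write $\chi[f]=\int f\chi\,dx$, and define

$$\Delta_f(\phi)=\sup_{\chi\preceq\phi}\big|\chi[f]-\chi(e)\phi[f]\big|.$$

The supremum includes complex-valued $\chi$. Hence $\phi$ is irreducible if and only if $\Delta_f(\phi)=0$ for all $f\in\mathcal F$.

**Lemma 6.** *For $f\in\mathcal F$ and $\varepsilon>0$, the set $\{\Delta_f<\varepsilon\}$ is open in $X_w$.*

*Proof.* Let $\phi_n\to\phi$ with $\Delta_f(\phi_n)\ge\varepsilon$. Choose $\chi_n\preceq\phi_n$ within $1/n$ of the supremum. We have $|\chi_n|\le1$ and

$$|\chi_n(xz)-\chi_n(x)|^2\le2\big(\chi_n(e)-\operatorname{Re}\chi_n(z)\big)\le2\big(1-\phi_n(z)\big).$$

Thus $(\chi_n)$ is equicontinuous, and a subsequence converges locally uniformly. Its limit satisfies $\chi\preceq\phi$ and $|\chi[f]-\chi(e)\phi[f]|\ge\varepsilon$. $\square$

### 4.3 Existence and genericity

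The main step is to cut a kernel into many small pieces and keep a random fraction of them. After normalization the kernel hardly changes, while $\Delta_f$ becomes small.

**Proposition 7.** *If $L(G)$ is a factor of type II, then $\{\Delta_f<\varepsilon\}$ is dense in $X_w$ for every $f\in\mathcal F$ and $\varepsilon>0$.*

*Proof.* It suffices to approximate $\phi=\phi_\xi\in\mathcal D$.

*Reduction to a finite trace.* The commutant $\mathcal N$ is also a factor of type II. Complex conjugation on $K$ induces a conjugation of $\mathcal N$. It preserves the trace $\operatorname{Tr}$ on positive elements, since the trace is unique up to a scalar and the conjugation has order two.

Write $\langle T\xi,\xi\rangle=\operatorname{Tr}(hT)$ with $0\le h\in L^1(\mathcal N,\operatorname{Tr})$. Since $\xi$ is real, so is $h$, by uniqueness. The projections $q_n=1_{[1/n,n]}(h)$ are real and finite, and $q_n\xi\to\xi$. By Eqs. (3) and (4), the kernels of $q_n\xi/\|q_n\xi\|$ tend to $\phi$ in $d_w$.

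We may thus assume that $\xi=q\xi$ for a real finite projection $q$, and that on the II$_1$ factor $\mathcal M=q\mathcal Nq$,

$$\langle T\xi,\xi\rangle\le B\,\tau(T)\qquad(0\le T\in\mathcal M) \tag{6}$$

for some constant $B$. Define a linear functional on $\mathcal M$ by

$$\theta(T)=\int_Gf(x)\langle\lambda(x)T\xi,\xi\rangle\,dx-\phi[f]\langle T\xi,\xi\rangle.$$

For $T\ge0$, Eq. (6) gives $|\theta(T)|\le2B\|f\|_1\tau(T)$. Since $\mathcal M$ is the dual of $L^1(\mathcal M,\tau)$, we have $\theta(T)=\tau(yT)$ for some $y\in\mathcal M$. This $y$ is real because $\theta(\bar T)=\overline{\theta(T)}$, and $\tau(y)=\theta(q)=0$. Put $c=(1+\|y\|_\tau^2)^{1/2}$, and fix $t\in(0,1)$ with $4c\sqrt t<\varepsilon$.

*Random selection.* For $\kappa>0$, apply Lemma 4 with $\delta=\sqrt t$. Let $\beta_i$ be independent Bernoulli variables of mean $t$, and put $r=\sum\beta_ip_i$. This is a real projection with $E[\tau(r)]=t$. The blocks $p_iyp_j$ are mutually orthogonal, so

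$$E\|ryr\|_\tau^2=t\sum_i\|p_iyp_i\|_\tau^2+t^2\sum_{i\neq j}\|p_iyp_j\|_\tau^2\le c^2t^2.$$

Consider the real functions $\phi_i(x)=\langle\lambda(x)\xi,p_i\xi\rangle=\langle\lambda(x)p_i\xi,p_i\xi\rangle$ and

$$u(x)=\langle\lambda(x)r\xi,r\xi\rangle-t\phi(x)=\sum_i(\beta_i-t)\phi_i(x).$$

The numbers $m_i=\|p_i\xi\|^2$ have sum one and are at most $B\kappa$. Also $|\phi_i|\le m_i$, and $\|\phi_i\|_2^2\le C^2m_i$ by Eq. (4). Hence $S=\sum\phi_i^2$ satisfies $S\le B\kappa$ and $\int S\,dx\le C^2$. Independence gives $E[u(x)^4]\le3S(x)^2$, and so $E\int u^4dx\le3BC^2\kappa$.

By Markov's inequality, each of the following bounds fails with probability at most $1/4$:

$$\tau(r)\le4t,\qquad\|ryr\|_\tau\le2ct,\qquad\int_Gu^4dx\le12BC^2\kappa. \tag{7}$$

For each $\kappa$, fix an outcome satisfying all three.

*The kernel hardly changes.* Since $u(x)=\langle\lambda(x)\xi,(r-t)\xi\rangle$, we have $|u(xz)-u(x)|\le\|\lambda(z)\xi-\xi\|$. If $|u(x)|\ge\gamma>0$, then $|u|\ge\gamma/2$ on $xV$, where $V$ is a neighborhood of $e$ depending only on $\gamma$ and $\xi$. The last bound in Eq. (7) therefore forces $\|u\|_\infty\to0$ as $\kappa\to0$.

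In particular, $\|r\xi\|^2=t+u(e)\to t$. For small $\kappa$, the function

$$\psi_\kappa=\phi_{r\xi/\|r\xi\|}=\frac{t\phi+u}{t+u(e)}$$

belongs to $\mathcal D$. It tends uniformly to $\phi$, and $\|\psi_\kappa\|_2\le C/\|r\xi\|$. By Eq. (3), $d_w(\psi_\kappa,\phi)\to0$.

*The value of $\Delta_f$ becomes small.* Let $\chi\preceq\psi_\kappa$. By Eq. (2), $\chi(x)=\langle\lambda(x)T\xi,\xi\rangle/\|r\xi\|^2$ for some $T\in\mathcal M$ with $0\le T\le r$. The Cauchy–Schwarz inequality and Eq. (7) give

$$\big|\chi[f]-\chi(e)\phi[f]\big|=\frac{|\tau(ryr\,T)|}{\|r\xi\|^2}\le\frac{\|ryr\|_\tau\,\tau(r)^{1/2}}{\|r\xi\|^2}\le\frac{4c\,t^{3/2}}{\|r\xi\|^2}.$$

Since $\psi_\kappa[f]\to\phi[f]$, we obtain $\limsup_{\kappa\to0}\Delta_f(\psi_\kappa)\le4c\sqrt t<\varepsilon$. $\square$

**Theorem 8.** *Suppose $L(G)$ is a factor of type II, and let $w$ be a gauge. The irreducible $c_0$-universal kernels form a dense $G_\delta$ subset of $X_w$. In particular, for every integrable $\phi_0\in\mathcal P_{\mathbb R}$ and $\varepsilon>0$, there is an irreducible characteristic $\phi\in\mathcal P_{\mathbb R}$ with*

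$$\|\phi-\phi_0\|_\infty<\varepsilon,\qquad\int_G|\phi|^2w(|\phi|)\,dx<\infty.$$

*No irreducible $\phi\in\mathcal P$ is square-integrable.*

*Proof.* Apply Baire's theorem to the set in Lemma 5 and the sets $\{\Delta_f<1/n\}$, $f\in\mathcal F$, $n\ge1$. The latter are open and dense by Lemma 6 and Proposition 7.

If an irreducible $\phi$ were square-integrable, Godement's theorem would give an irreducible subrepresentation of $\lambda$. Its projection would be minimal in $\mathcal N$, which is of type II. $\square$

The gauge $w(s)=\sum_{n\ge1}2^{-n}\min(1,s^{1/n})$ gives $\phi\in L^p(G)$ for all $p>2$. By Eq. (1), the squared distances between the mean elements of $P$ and $Q$ under $\phi$ and $\phi_0$ differ by at most $4\varepsilon$, uniformly in $P$ and $Q$.

**Corollary 9.** *If, in addition, $G$ is amenable, the irreducible $c_0$-universal kernels form a dense $G_\delta$ subset of $\mathcal P_{\mathbb R}\cap C_0(G)$ in the uniform metric.*

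*Proof.* Amenability gives compactly supported $\psi_n\in\mathcal P_{\mathbb R}$ tending to $1$ locally uniformly. For $\phi\in\mathcal P_{\mathbb R}\cap C_0(G)$, the products $\phi\psi_n\in\mathcal D$ tend to $\phi$ uniformly. Now take $w=0$ in Theorem 8. $\square$

**Example 2.** Let $G=\mathbb R\rtimes\mathbb Q^\times$ be the group of affine maps with rational slope, with $\mathbb Q^\times$ discrete. The Fourier transform identifies $L(G)$ with $L^\infty(\mathbb R)\rtimes\mathbb Q^\times$. The action is essentially free and ergodic, and it preserves the infinite non-atomic measure $d\omega/|\omega|$. Thus $L(G)$ is a factor of type II, and Corollary 9 applies.

**Example 3.** For irrational $\alpha$, let $G=\mathbb C^2\rtimes\mathbb R^3$ with the action

$$(s,t,\vartheta)\cdot(z_1,z_2)=\big(e^{s+\sqrt{-1}\vartheta}z_1,\ e^{t+\sqrt{-1}\alpha\vartheta}z_2\big).$$

In logarithmic polar coordinates, the dual action is the product of the translation action of $\mathbb R^2$ and an irrational flow on the torus. Hence $L(G)\cong B(L^2(\mathbb R^2))\bar\otimes(L^\infty(\mathbb T^2)\rtimes\mathbb R)$, a factor of type II. On this connected solvable Lie group, a generic real shift-invariant kernel vanishing at infinity is irreducible and characteristic. The type I assumption in Theorem 3 therefore cannot be dropped.

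### 4.4 Necessity of the factor condition

The algebra $L(G)$ is semifinite when $G$ is unimodular [20] or connected [3]. For these groups, the next result shows that the hypothesis of Theorem 8 is exactly what its density statement requires.

**Theorem 10.** *Let $G\neq\{e\}$. If irreducible kernels are dense in $X_w$ for every gauge $w$, then $L(G)$ is a factor and is not of type I.*

*Proof.* For $\phi=\phi_\xi\in\mathcal D$, let $\omega_\phi(A)=\langle A\xi,\xi\rangle$ on $L(G)$. This normal state depends only on $\phi$. We first show that, *for any countably many $A\in L(G)$, some gauge makes all the maps $\phi\mapsto\omega_\phi(A)$ continuous on $\mathcal D$.*

Take probability densities $a_m\in C_c(G)$ with supports shrinking to $e$, and put $A_m=\lambda(a_m)^*A\lambda(a_m)$. Since

$$|\omega_\phi(A)-\omega_\phi(A_m)|\le2\|A\|\sup_{\operatorname{supp}a_m}(2-2\phi)^{1/2},$$

it suffices to treat the $A_m$. We have $\omega_\phi(A_m)=\int F\phi\,dx$ with $F=\lambda(a_m)^*Aa_m\in L^2(G)$. This is immediate for $A=\lambda(g)$, and it extends by linearity and Kaplansky's density theorem because $\phi\in L^2(G)$.

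Write $F=\sum_{n\ge1}F_n$, with $F_n\in C_c(G)$ and $\|F_n\|_2\le C_F4^{-n}$. Choose $s_n>0$ with $s_n\|F_n\|_1\le2^{-n}$, and put $w_F(s)=\sum_n4^{-n}\min(1,s/s_n)$. Splitting the integral at $|u|=s_n$ gives

$$\Big|\int F_nu\,dx\Big|\le2^{-n}+C_F2^{-n}\Big(\int|u|^2w_F(|u|)\,dx\Big)^{1/2}.$$

Dominated convergence in $n$ shows that $\phi\mapsto\int F\phi\,dx$ is $d_{w_F}$-continuous on $\mathcal D$. For countably many $F^{(j)}$, use $w=\sum_j2^{-j}w_{F^{(j)}}$. This proves the claim.

In each excluded case, we now choose a gauge and functions $\chi_\phi\preceq\phi$ with two properties. The numbers $\chi_\phi(e)$ and $\chi_\phi[f]$, $f\in\mathcal F$, depend continuously on $\phi\in\mathcal D$, and $\chi_{\phi_*}$ is not a multiple of $\phi_*$.

If $L(G)$ has a central projection $Z\ne0,1$, put $\chi_\phi(x)=\omega_\phi(Z\lambda(x))$, and apply the claim to $Z$ and the $Z\lambda(f)$. An identity $\chi_{\phi_*}=c\phi_*$ would give $(Z-c)\xi_*=0$, contrary to Eq. (5).

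If $L(G)\cong B(H)$, then $H$ is separable. It is infinite-dimensional, since the group algebra of a non-trivial finite group is not a factor. Write $\omega_\phi=\operatorname{Tr}(\rho_\phi\,\cdot)$, and apply the claim to a system of matrix units. Entrywise convergence of density matrices to a density matrix implies convergence in trace norm, so $\rho_\phi$ is continuous in that norm. Put $\chi_\phi(x)=\operatorname{Tr}(\rho_\phi^2\lambda(x))$. By Eq. (5), the compact operator $\rho_{\phi_*}$ is injective, so its square is not proportional to it.

In both cases there are $f\in\mathcal F$, $\varepsilon>0$, and an open ball $U\subset X_w$ around $\phi_*$ such that $\Delta_f\ge\varepsilon$ on $U\cap\mathcal D$. By Lemma 6, this holds throughout $U$. Hence $U$ contains no irreducible kernel. $\square$

## 5 Irreducible characteristic kernels on countable groups

For discrete groups, the obstruction of Theorem 2 is the only one.

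**Theorem 11.** *For a countable discrete group $G$ with more than three elements, the following are equivalent.*

1. *$G$ is ICC.*
2. *$G$ has an irreducible characteristic kernel.*
3. *Some extreme point of $\mathcal P_{\mathbb R}$ is characteristic.*
4. *For every $\varepsilon>0$, there is a real, irreducible, $c_0$-universal $\phi\in\bigcap_{p>2}\ell^p(G)$ with $|\phi(x)|<\varepsilon$ for all $x\ne e$.*

*Proof.* If $G$ is ICC, then $L(G)$ is a II$_1$ factor [11, Lemma 5.3.4]. Theorem 8, with $\phi_0$ the indicator of $\{e\}$, gives (4). Clearly (4) implies (2) and (3). Either of these implies (1) by Theorem 2, since the uniform measure on a finite conjugacy class is central. $\square$

The groups $\mathbb Z/n\mathbb Z$ with $n\le3$ are true exceptions. On them, $e^{2\pi\sqrt{-1}x/n}$ satisfies (2) and its real part satisfies (3).

**Corollary 12.** *Every countable ICC group has an irreducible unitary representation whose coefficients all vanish at infinity, and belong to $\ell^p$ for every $p>2$ on a dense subspace of vectors.*

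*Proof.* Take the cyclic representation of $\phi$ in (4). On the span of $\pi(G)\xi$, the coefficients are linear combinations of the functions $x\mapsto\phi(axb)$. All other coefficients are uniform limits of these. $\square$

**Example 4.** The group $S_\infty$ of finitely supported permutations of $\mathbb N$ is ICC and amenable. By Corollary 9, a generic real shift-invariant kernel vanishing at infinity is irreducible and characteristic. In contrast, no $S_n$ with $3\le n<\infty$ has an irreducible characteristic kernel. Theorem 11 also provides such kernels on every non-Abelian free group of finite rank, on $SL_3(\mathbb Z)$, and on the lamplighter group.

## 6 Conclusions

We have determined the countable groups on which one vector in one irreducible representation can distinguish all probability measures. On these groups, and on all second countable locally compact groups whose regular representation generates a factor of type II, the resulting kernels are generic in the spaces $X_w$. They can come as close to square-integrability as any prescribed gauge, but cannot attain it.

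Two questions remain for non-discrete groups. Theorems 8 and 10 leave density undecided when $L(G)$ is a factor of type III, and we do not have a necessary and sufficient condition for mere existence. It would also be useful to find closed-form kernels, like that of Example 1, on finitely generated groups.
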